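# Calibrated Transport Copula Models for Near-Minimax Distributional Prediction of Bounded Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit copula regression turns a Gaussian regression into a distributional one by transporting its response to a prescribed marginal. We construct an exactly calibrated version and determine its rate of convergence. The response lies in $[-1,1]^d$ and need not have a density. Fix $k$ smooth features of the response that include its coordinates, such as all monomials up to some degree. We consider models that apply an optimal transport map to $k$ latent Gaussian regressions with bounded means. Under an overlap condition, exactly one such model reproduces both the marginal distribution and the conditional means of the features, even under misspecification. Our main theorem converts any estimator of these conditional means into an estimator of that model's conditional distributions. Given a bound on the latent means, the Wasserstein error at new covariate values is at most a constant times the in-sample and out-of-sample regression errors, plus $n^{-1/\max(d,2)}$ up to logarithms. This exponent does not depend on $k$, and the transport map need not be continuous. For Hölder conditional means of order at most one, Bayesian additive regression trees give a posterior that contracts adaptively at the minimax rate up to logarithms. Every draw from it reproduces the empirical marginal exactly.

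**Keywords:** BART, Bass Martingale, Distributional Regression, Marginal Calibration, Transport Map

## 1 Introduction

Bayesian additive regression trees (BART; Chipman et al., 2010) estimate conditional means accurately and at scale. Implicit copula regression (Klein and Smith, 2019; Smith and Klein, 2021; Klein et al., 2021) reuses methods of this kind to predict entire distributions. A latent Gaussian regression carries the effect of the covariates, and a transport map sends its response to the scale of the data. One motive is marginal calibration (Gneiting et al., 2007): averaged over the covariates, the predictive distributions should return the distribution of the response.

Wenkel et al. (2026) develop this construction for BART under the name CP-BART. They identify the Kullback–Leibler (KL) projection of a misspecified truth and prove that fractional posteriors contract at it, at the observed covariates and with a known marginal. They leave open new covariate values, an estimated marginal and multivariate responses.

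Two further difficulties concern the target itself. The KL projection is not marginally calibrated, as we explain in Section 2.1. Also, a single latent regression produces a one-parameter family of predictive distributions, so that location determines spread and shape. We address all five issues by modifying the model. We use $k$ latent regressions, and transport their covariate-averaged distribution to the distribution of $k$ features of the response.

Our results are for independent, identically distributed data with responses in $[-1,1]^d$ and twice continuously differentiable features. Under an overlap condition, Lemma 1 gives a unique model with the true marginal and the true conditional feature means. We call it the *calibrated projection*. With monomials up to degree $\ell$ as features, it is within $O(1/\ell)$ of the true conditional distributions.

Theorem 1 is the main result. Given a bound on the latent means, it shows that

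$$
\text{distributional error}\ \lesssim\ \text{regression error}\ +\ n^{-1/\max(d,2)}(\log n)^{(k+4)/2}.
$$

The left side is the Wasserstein distance to the calibrated projection at a new covariate value. The regression error is measured both in and out of sample. The regression method is arbitrary, and no sample splitting is needed. Corollary 1 applies this to BART, and Proposition 2 gives a lower bound that matches up to logarithms.

The principal obstacle is that the transport map acts on $\mathbb R^k$, has a target confined to a $d$-dimensional surface, and may be discontinuous. Theorem 2 shows that it can still be estimated at the $d$-dimensional rate. For a scalar response, estimating the marginal therefore costs only $n^{-1/2}$ up to logarithms, for any fixed number of conditional moments.

Several strands of earlier work enter. Kowal and Wu (2025) use the covariate-averaged latent distribution to estimate a scalar transformation, and prove consistency. Carlier et al. (2016) use gradients of convex functions as conditional quantile maps. Our calibrated projection turns out to be a Bass martingale (Backhoff-Veraguas et al., 2020, 2023), and our objective is a version of the lifted Bass functional. Backhoff-Veraguas et al. (2024) give conditions under which this functional has a bounded minimizer, and prove strong convexity on bounded sets in dimension one. Ercan (2026, Section 18) proves strong convexity in every dimension. The existence part of Lemma 1, and the strong convexity used in Proposition 1, are variants of those results. We include short proofs of the forms we need.

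For transport maps, Manole et al. (2024) obtain sharp plug-in rates when the potential is smooth and strongly convex. This excludes our singular targets. Cazelles et al. (2026) bound the $L^1$ error of a nonsmooth map by a Fenchel gap. Hundrieser et al. (2024) show that empirical transport costs adapt to the smaller intrinsic dimension. A direct combination of the last two ideas gives a rate no faster than $n^{-1/4}$. Theorem 2 passes this barrier by localizing at every scale. To our knowledge, Theorems 1 and 2 are new.

Sections 2 and 3 present the model and its estimation. Section 4 states the theory, and Section 5 discusses its limits. Proofs are in the Supplementary Material (SM) that follows.

## 2 Proposed Model

### 2.1 Marginal Calibration

For a scalar response, the KL projection of Wenkel et al. (2026, Lemma 1) assigns the distribution $\mathcal N(\mu_0(x),\gamma)$ to the normal score $\Phi^{-1}(F_Y(Y))$. Here $\mu_0$ is the conditional mean of the score and $\gamma<1$ is its average conditional variance. Marginal calibration requires

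$$
\mathbb E\exp\{it\mu_0(X)\}\,\exp(-\gamma t^2/2)=\exp(-t^2/2)\qquad\text{for all }t.
$$

Thus $\mu_0(X)$ must be a nondegenerate Gaussian variable. This is impossible for a finite design or a bounded $\mu_0$. The cause is that CP-BART standardizes the latent response by averaging over the prior, whereas calibration averages over the covariates.

### 2.2 Transport Copula Model

**Features:** Let $X\in[0,1]^p$ have law $P$, and let $Y\in\mathcal Y=[-1,1]^d$. Fix a $C^2$ map $S:\mathcal Y\to\mathbb R^k$ with $|S|\le1$, whose first $d$ coordinates are a positive multiple of $y$. We assume that $1,S_1,\dots,S_k$ are linearly independent. The leading example is

$$
S(y)=k^{-1/2}\,(y^\beta)_{1\le|\beta|\le\ell}. \tag{1}
$$

Write $U=S(Y)$, let $\nu$ be its law, and set $m(x)=\mathbb E(U\mid X=x)$. Since $S$ is bi-Lipschitz onto its image, predicting $U$ is equivalent to predicting $Y$.

**Latent regression and transport:** For $f\in L^2(P;\mathbb R^k)$, let

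$$
Z=f(X)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_k)\text{ independent of }X.
$$

The density of $Z$ is $\rho(z)=\int\phi(z-f(x))\,dP(x)$, where $\phi$ is the standard Gaussian density. By Brenier's (1991) theorem, there is a unique convex $v:\mathbb R^k\to\mathbb R$ with $v(0)=0$ and $\nabla v(Z)\sim\nu$. It is 1-Lipschitz, and we call it the potential. The *transport copula model* $(f,\nu)$ is

$$
U_{f,\nu}=\nabla v(f(X)+\varepsilon). \tag{2}
$$

It is marginally calibrated for every $f$, and is unchanged when a constant is added to $f$. For $k=d=1$ it reads

$$
Y=F_Y^{-1}\Big(\int\Phi\big(Z-f(x)\big)\,dP(x)\Big).
$$

### 2.3 Prediction

**Distributional and moment predictions:** The predictive distribution $Q_{f,\nu}(x)$ is the law of $\nabla v(f(x)+\varepsilon)$. It is supported on $S(\mathcal Y)$. With $\bar v(a)=\mathbb Ev(a+\varepsilon)$, its mean is $m_{f,\nu}(x)=\nabla\bar v(f(x))$. Gaussian integration by parts gives

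$$
0\preceq\nabla^2\bar v(a)=\mathbb E\{\nabla v(a+\varepsilon)\varepsilon^\top\}\preceq I. \tag{3}
$$

**Scoring:** Let $w$ be the potential from $\mathcal N(0,I_k)$ to a distribution $Q$, and let $w^*$ be its convex conjugate. Following the dual problem of Carlier et al. (2016), define

$$
\mathrm{Sc}(Q,u)=\mathbb Ew(\varepsilon)+w^*(u). \tag{4}
$$

For $k=1$, integration by parts shows that this is the pinball loss integrated over quantile levels $\alpha$ with weight $1/\phi(\Phi^{-1}(\alpha))$.

## 3 Estimation

### 3.1 Objective

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P;\mathbb R^k)$. Define

$$
J(f)=\max_{U'\sim\nu}\mathbb E\{(f(X)+\varepsilon)\cdot U'\},
$$

where the maximum is over all couplings of $U'$ with $(X,\varepsilon)$. By Fenchel's inequality, $U_{f,\nu}$ attains the maximum. Moreover $J(g)\le\mathbb E\bar v(g(X))+\int v^*d\nu$, with equality at $g=f$. Together with (3), this gives

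$$
0\le J(g)-J(f)-\langle m_{f,\nu},g-f\rangle\le\tfrac12\|g-f\|^2. \tag{5}
$$

So $J$ is convex and differentiable, and its gradient is the regression function of the model.

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$, with $n\ge3$. Let $P_n$ and $\hat\nu$ be the empirical laws of the $X_i$ and of the $U_i=S(Y_i)$. A subscript $n$ on an inner product or norm refers to $P_n$, and $J_n$ denotes $J$ computed from $(P_n,\hat\nu)$.

Given an estimate $\hat m$ of $m$ and a radius $R\ge1$, let $\hat f$ minimize

$$
V(g)=J_n(g)-\langle g,\hat m\rangle_n+\tfrac12|P_ng|^2
\quad\text{subject to}\quad \max_i|g(X_i)|\le R. \tag{6}
$$

The last term fixes the unidentified constant. Let $\hat v$ be the potential of $(\hat f,\hat\nu)$ under $P_n$. At a new covariate value, choose

$$
\hat f(x)\in\arg\min_{|a|\le R}\big\{\bar{\hat v}(a)-a\cdot(\hat m(x)-P_n\hat f)\big\}. \tag{7}
$$

By the first-order condition for (6), the values at the design points also solve (7). Our prediction $\hat Q(x)$ is the law of $\nabla\hat v(\hat f(x)+\varepsilon)$. By construction,

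$$
\frac1n\sum_{i=1}^n\hat Q(X_i)=\hat\nu. \tag{8}
$$

**Proposition 1.** *Suppose $\operatorname{Cov}(\hat\nu)\succeq\sigma^2I$ with $\sigma>0$. Let $\operatorname{proj}_R$ denote pointwise projection onto the ball of radius $R$. On the feasible set of (6), the map $g\mapsto\operatorname{proj}_R\{g-\frac12\nabla V(g)\}$ is a contraction in $\|\cdot\|_n$ with fixed point $\hat f$. The contraction factor depends only on $k$, $R$ and $\sigma$.*

Each iteration solves one semi-discrete transport problem. For $k=1$ this amounts to computing quantiles of a Gaussian mixture.

### 3.2 Posterior Evaluation

Give the coordinates of $m$ independent BART priors, each with a fixed number of trees. A node at depth $j$ splits with probability $a_0^{j+1}$, for a fixed $a_0\in(0,1)$. The splitting variable is uniform on $\{1,\dots,p\}$. The cut is uniform on the multiples of $2^{-\lceil\log_2n\rceil}$ in $(0,1)$, and empty leaves are allowed. Given their variance, the leaf values are independent centered Gaussians. That variance is fixed or has a fixed inverse gamma prior.

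Let $\Pi$ denote this prior, and $\Pi_n$ the posterior under the working likelihood $U_i\sim\mathcal N(m(X_i),2I_k)$.

**Algorithm 1 (transport copula BART).**

1. Compute the features $U_i=S(Y_i)$.
2. Draw $m'\sim\Pi_n$ using $k$ ordinary BART samplers.
3. Project the values of $m'$ onto the unit ball to obtain $\hat m$.
4. Solve (6) and (7), and return $\hat Q_{m'}=\hat Q$.

## 4 Theoretical Results

### 4.1 Notation and Assumptions

We compare families of conditional distributions by

$$
\mathcal D(Q,Q')^2=\int W_1\big(Q(x),Q'(x)\big)^2\,dP(x),
$$

where $W_1$ is the 1-Wasserstein distance. Set

$$
r_n=n^{-1/\max(d,2)}(\log n)^{(k+4)/2}.
$$

Call a function *attainable* if it equals $\mathbb E(U'\mid X=\cdot)$ for some $U'\sim\nu$ coupled with $X$.

**Assumption 1.** The covariance of $\nu$ is nonsingular. There is $\eta>0$ such that $m+h$ is attainable whenever $Ph=0$ and $\|h\|_\infty\le\eta$.

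A sufficient condition is *overlap*: for some $\eta_0>0$ and some law $\nu_0$ with nonsingular covariance,

$$
\mathcal L(U\mid X=x)\ge\eta_0\nu_0\qquad\text{for }P\text{-almost every }x. \tag{9}
$$

For instance, (9) holds for every feature map if the conditional densities of $Y$ are bounded below on a common open set. The conditional distributions are otherwise unrestricted.

### 4.2 Existence and uniqueness of the calibrated projection

**Lemma 1.** *Suppose that $\nu$ has nonsingular covariance. Assumption 1 holds if and only if there is a bounded $f^*$ with $Pf^*=0$ and $m_{f^*,\nu}=m$. It holds in particular under (9). When it holds, write $Q^*=Q_{f^*,\nu}$. Then:*

*(i) The function $f^*$ is unique up to $P$-null sets.*

*(ii) $Q^*$ is the unique minimizer of $\mathbb E\,\mathrm{Sc}(Q(X),U)$ among transport copula models with bounded latent means and arbitrary marginals on $S(\mathcal Y)$.*

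*(iii) For the features (1) and almost every $x$, the $W_1$ distance on $\mathcal Y$ between $Q^*(x)$ and the true conditional distribution is at most $C_d/\ell$, where $C_d$ depends only on $d$.*

If the data follow a model (2) with bounded $f$, then $Q^*$ is the true family of conditional distributions.

### 4.3 Contraction at the calibrated projection

Under Assumption 1, choose $\sigma>0$ and $B\ge1$ such that

$$
\operatorname{Cov}(\nu)\succeq\sigma^2I,\qquad\|f^*\|_\infty\le B. \tag{10}
$$

**Theorem 1.** *Let Assumption 1 and (10) hold. There are a constant $C=C(S,B,\sigma)$ and a random variable $T_n$, with $\mathbb ET_n^2\le Cr_n^2$, such that almost surely*

$$
\mathcal D(\hat Q,Q^*)\le CR\,\big(\|\hat m-m\|+\|\hat m-m\|_n+T_n\big)
$$

*simultaneously for every $R\ge B$ and every measurable $\hat m$.*

Because the bound is simultaneous, $\hat m$ may depend on the data in any way. Conversely, for any $Q$, the distance $\mathcal D(Q,Q^*)$ is at least the $L^2(P)$ error of its conditional means and at least the $W_1$ error of its marginal.

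The contribution of the estimated marginal is controlled by the next result. It needs neither Assumption 1 nor a covariance condition.

**Theorem 2.** *Let $\nu$ be any law on $S(\mathcal Y)$, and let $\|f\|_\infty\le B$. Let $v$ be the potential of $(f,\nu)$ under $P$, and $\tilde v$ the potential of $(f,\hat\nu)$ under $P_n$. Define*

$$
\zeta^2=\frac1n\sum_{i=1}^n\Big(\int|\nabla\tilde v(z)-\nabla v(z)|\,\phi(z-f(X_i))\,dz\Big)^2.
$$

*Then $\mathbb E\zeta^2\le C(S,B)\,r_n^2$.*

Taking $f=0$ shows that the empirical transport map from a Gaussian on $\mathbb R^k$ to any law on the surface $S(\mathcal Y)$ converges in $L^1$ at rate $r_n$.

**Corollary 1.** *Let Assumption 1 and (10) hold, with $R\ge B$ and $p$ fixed. Suppose that $m$ is $\alpha$-Hölder, $0<\alpha\le1$, and depends on $q\ge1$ covariates. Put $\epsilon_n=(\log n/n)^{\alpha/(2\alpha+q)}$. Then Algorithm 1 satisfies*

$$
\mathbb E\int\mathcal D(\hat Q_{m'},Q^*)^2\,\Pi_n(dm')\le CR^2(\epsilon_n^2+r_n^2),
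$$

*with $C$ independent of $n$ and $R$. The posterior predictive distribution $\int\hat Q_{m'}\,\Pi_n(dm')$ satisfies the same bound and the identity (8).*

The procedure uses neither $\alpha$ nor the identity of the active covariates. If $B$ is unknown, the choice $R=\log n$ is valid for large $n$ and costs one further logarithm.

**Proposition 2.** *Let $P$ be uniform, $B\ge1$, $0<\alpha\le1$ and $1\le q\le p$. Let $\sigma>0$ be small enough, depending on $S$. Consider the correctly specified models (2) that satisfy (10) and whose $m$ is an $\alpha$-Hölder function of the first $q$ covariates, with constant at most one. Over this class,*

$$
\inf_{\hat Q}\sup\mathbb E\,\mathcal D(\hat Q,Q^*)\ge c\,\big(n^{-\alpha/(2\alpha+q)}+n^{-1/\max(d,2)}\big)
$$

*for some $c>0$ independent of $n$.*

## 5 Discussion

Implicit copula regression aims to obtain calibrated distributions from a mean regression method and a marginal. For bounded responses under Assumption 1, Theorem 1 shows that this can be done at the combined cost of those two estimation problems, up to logarithms. The covariate and response dimensions enter through separate terms. Matching more conditional moments improves the approximation bound without changing the exponent of the marginal term.

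The results have limits. They concern a modification of CP-BART, with a fixed working variance, and not the original posterior. The constants depend on the features and are not explicit, so we give no rate for a degree $\ell$ that grows with $n$. An unbounded response must first be mapped into a cube, and the guarantees then hold on that scale. We do not establish coverage of credible intervals, and we have not studied the method numerically.

## Supplementary Material

Constants $c,C>0$ may change from line to line. In Section A they depend only on $k,B,\sigma$, and never on the covariate law. In Sections C and D they may also depend on $S$.

### A. Auxiliary results

Let $v$ be convex and 1-Lipschitz. At points $z$ of differentiability, define

$$
D(z',z)=v(z')-v(z)-\nabla v(z)\cdot(z'-z),\qquad
\Omega_s(z)=\sup_{|h|\le s}D(z+h,z).
$$

The Fenchel gap is $G(z,u)=v(z)+v^*(u)-z\cdot u$.

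**Lemma A.1.** *For all $a,a'\in\mathbb R^k$ and $s\ge0$,*

$$
\mathbb E\,\Omega_s(a+\varepsilon)\le3\sqrt k\,s^2,\qquad
\mathbb E|\nabla v(a+\varepsilon)-\nabla v(a'+\varepsilon)|\le k|a-a'|.
$$

*Proof.* The function $F(h)=D(z+h,z)$ is convex, nonnegative and zero at the origin. Let $\omega$ be a unit vector, let $\varepsilon'$ be an independent standard Gaussian vector, and put $N=\omega\cdot\varepsilon'$. Jensen's inequality and convexity give

$$
\mathbb EF(s\varepsilon')\ge\mathbb EF(sN\omega)\ge F(s\omega)\,\mathbb E(N1_{N\ge1})\ge0.24\,F(s\omega).
$$

Hence $0.24\,\Omega_s(z)\le\mathbb Ev(z+s\varepsilon')-v(z)$. At $z=a+\varepsilon$, the right side has expectation

$$
\mathbb E\{v(a+\sqrt{1+s^2}\,\varepsilon)-v(a+\varepsilon)\}\le\sqrt k\,s^2/2.
$$

This proves the first bound. For smooth $v$, integrating along the segment from $a$ to $a'$ bounds the second expectation by $|a-a'|\sup\operatorname{tr}\nabla^2\bar v$. Now use (3). The general case follows by mollification. ∎

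Since $v^*(u)\ge(z+h)\cdot u-v(z+h)$ for every $h$,

$$
s|u-\nabla v(z)|\le G(z,u)+\Omega_s(z). \tag{A.1}
$$

Let $U'$ take values in the unit ball, and put $e(X)=\mathbb E(|U'-\nabla v(Z)|\mid X)$. Take conditional expectations in (A.1) with $s=e(X)/(6\sqrt k)\le1$. This gives

$$
\|e\|^2\le12\sqrt k\;\mathbb EG(Z,U'), \tag{A.2}
$$

a conditional Gaussian counterpart of the bound of Cazelles et al. (2026).

Let $\kappa(z)=\exp(-2|z|^2)$, and define

$$
A(v)=-\int\nabla v\,\nabla\kappa^\top dz=\int\kappa\,d(\nabla^2v),
$$

where $\nabla^2v$ is the positive semidefinite Hessian measure. We will use that

$$
\kappa+|\nabla\kappa|\le C\phi(\cdot-a)\qquad\text{for }|a|\le B+1. \tag{A.3}
$$

**Lemma A.2.** *If $\|f\|_\infty\le B$ and $\operatorname{Cov}\{\nabla v(f(X)+\varepsilon)\}\succeq\sigma^2I$, then $A(v)\succeq cI$, and $\nabla^2\bar v(a)\succeq cI$ for $|a|\le B+1$.*

*Proof.* Suppose the first claim fails. Then there are admissible $v_j$, with $v_j(0)=0$, and unit vectors $\omega_j$ such that $\omega_j^\top A(v_j)\omega_j\to0$. The functions $f$ and the covariate laws may vary with $j$. Along a subsequence, $\omega_j\to\omega$ and $v_j\to v$ locally uniformly. By convexity, $\nabla v_j\to\nabla v$ almost everywhere.

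It follows that $\omega^\top A(v)\omega=0$, so $v$ is affine on every line parallel to $\omega$. Since $v$ is Lipschitz, it has the same slope $b$ on all these lines. By dominated convergence,

$$
\sigma^2\le\int(\omega_j\cdot\nabla v_j-b)^2\sup_{|a|\le B}\phi(z-a)\,dz\longrightarrow0,
$$

a contradiction. The second claim follows from the first and (A.3). ∎

**Lemma A.3.** *Let $\|f\|_\infty\le B$ with $B\ge1$, let $\operatorname{Cov}(\nu)\succeq\sigma^2I$, and let $v$ be the potential of $(f,\nu)$.*

*(i) If $Ph=0$ and $\|h\|_\infty\le c$, there is $U'\sim\nu$ with $\mathbb E(U'\mid X)=m_{f,\nu}+h$ and $\mathbb EG(Z,U')\le C\|h\|^2$.*

*(ii) Let $\|g\|_\infty\le R$ with $R\ge B$. Put $w=g-f$ and $e(X)=\mathbb E(|U_{g,\nu}-U_{f,\nu}|\mid X)$. Then*

$$
\langle m_{g,\nu}-m_{f,\nu},w\rangle\ge\frac cR\|w-Pw\|^2+c\|e\|^2. \tag{A.4}
$$

*Proof.* (i) Set $\theta(x)=A(v)^{-1}h(x)$ and

$$
p_t(z\mid x)=\phi(z-f(x))-t\,\theta(x)\cdot\nabla\kappa(z),\qquad0\le t\le1.
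$$

For small $c$, Lemma A.2 and (A.3) show that these are probability densities lying between $p_0/2$ and $3p_0/2$. They solve the continuity equation with the smooth velocity field $\theta(x)\kappa/p_t$, whose norm is at most $C|h(x)|$. Its flow sends $Z$ to a vector $Z'$ with conditional density $p_1$ and $|Z'-Z|\le C|h(X)|$.

Since $P\theta=0$, the vectors $Z'$ and $Z$ have the same law. So $U'=\nabla v(Z')$ has law $\nu$. Its conditional mean is $m_{f,\nu}+A(v)\theta=m_{f,\nu}+h$. Finally,

$$
G(Z,U')=D(Z,Z')\le\Omega_{C|h(X)|}(Z'),
$$

and Lemma A.1 applies because $p_1\le3p_0/2$.

(ii) Take $U'$ from (i). Optimality of $U_{g,\nu}$ gives $\mathbb E\{(Z+w(X))\cdot(U_{g,\nu}-U')\}\ge0$. Both vectors have law $\nu$, so

$$
\mathbb EG(Z,U_{g,\nu})-\mathbb EG(Z,U')=\mathbb E\{Z\cdot(U'-U_{g,\nu})\}\le\langle w,m_{g,\nu}-m_{f,\nu}-h\rangle.
$$

By (A.2), the left side of (A.4) is therefore at least $c\|e\|^2+\langle w,h\rangle-C\|h\|^2$. Choose $h=c'(w-Pw)/R$ with $c'$ small. This is admissible because $|w-Pw|\le4R$. ∎

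### B. Proofs of Lemma 1 and Proposition 1

**Overlap.** Let $\nu_0$ have mean $u_0$ and covariance $\Sigma_0$. To the conditional law of $U$ given $x$, add the signed measure

$$
h(x)^\top\Sigma_0^{-1}(u-u_0)\,\nu_0(du).
$$

By (9), the result is a probability measure when $\|h\|_\infty$ is small. Its mean is $m(x)+h(x)$, and the marginal is unchanged when $Ph=0$. Thus (9) implies Assumption 1.

**Necessity and uniqueness.** If $f^*$ exists, Lemma A.3(i) gives Assumption 1. Inequality (A.4) gives part (i).

**Existence.** The functional $J(f)-\langle f,m\rangle$ is convex, continuous and invariant under adding constants. It has a minimizer $f$ on the weakly compact set $\{\|f\|_\infty\le R\}$. Let $f_0=f-Pf$, with potential $v$. We bound $f_0$ independently of $R$.

Let $s=f_0/|f_0|$, with $s=0$ where $f_0=0$, and let $h=\frac\eta2(s-Ps)$. Since $m+h$ is attainable, $J(f_0)\ge\langle f_0,m+h\rangle$. Hence

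$$
\tfrac\eta2P|f_0|\le J(f_0)-\langle f_0,m\rangle\le J(0)\le\sqrt k.
$$

Also $v^*\ge0$ and $v^*(\nabla v(z))\le2|z|$. So $\int v^*d\nu\le C_1$, with $C_1$ independent of $R$.

Let $K$ be the convex hull of the support of $\nu$. The mean $\bar u$ of $\nu$ is interior to $K$. The function $m+\frac\eta2(m-\bar u)$ is attainable and therefore takes values in $K$. It follows that $m$ takes values in a compact subset $K_0$ of the interior of $K$. By compactness and lower semicontinuity, there is $c_1>0$ such that

$$
\nu\{u:\omega\cdot(u-u')>c_1\}\ge c_1\qquad\text{for all }u'\in K_0,\ |\omega|=1.
$$

Each such half-space contains a point $u$ with $v^*(u)\le C_1/c_1$. Taking $\omega=a/|a|$ and $u'=m(x)$ yields

$$
\bar v(a)-a\cdot m(x)\ge v(a)-a\cdot m(x)\ge c_1|a|-C_1/c_1.
$$

By the first-order condition, for almost every $x$ the point $f_0(x)$ minimizes the left side over $\{|a+Pf|\le R\}$. This set contains the origin, and $\bar v(0)\le\sqrt k$. Thus $\|f_0\|_\infty\le C_2$, independently of $R$. For $R>C_2$, the function $f_0$ is a minimizer at which the constraint is inactive. By (5), $m_{f_0,\nu}=m$.

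**Part (ii).** A model with latent mean $g$ and potential $w$ has expected score

$$
\mathbb E\{\bar w(g(X))+w^*(U)-g(X)\cdot U\}.
$$

This depends on the truth only through $P$, $m$ and $\nu$, so we may replace $U$ by $U^*=U_{f^*,\nu}$. With $Z_g=g(X)+\varepsilon$, the score becomes

$$
\mathbb E\{w(Z_g)+w^*(U^*)-Z_g\cdot U^*\}+\mathbb E(\varepsilon\cdot U^*).
$$

The second term does not depend on the model. The first is nonnegative, and vanishes exactly when $U^*=\nabla w(Z_g)$ almost surely.

**Part (iii).** By Jackson's theorem (Newman and Shapiro, 1964), every 1-Lipschitz function on $\mathcal Y$ is uniformly within $C_d/\ell$ of a polynomial of degree at most $\ell$. The two conditional distributions give such polynomials the same integral. The claim follows from the dual formula for $W_1$. ∎

**Proof of Proposition 1.** For feasible $g,g'$, put $w=g-g'$ and $b=\nabla V(g)-\nabla V(g')$. Inequality (A.4) under $P_n$, with $B=R$, gives

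$$
\langle b,w\rangle_n\ge c\|w-P_nw\|_n^2+|P_nw|^2\ge c\|w\|_n^2.
$$

By (5), $V$ is convex with a 2-Lipschitz gradient, so $\|b\|_n^2\le2\langle b,w\rangle_n$. Hence $\|w-b/2\|_n^2\le(1-c/2)\|w\|_n^2$. Projection is nonexpansive, and the fixed-point equation is the first-order condition for (6). ∎

### C. Proof of Theorem 2

Let $\rho$ and $\rho_n$ be the densities of $f(X)+\varepsilon$ under $P$ and $P_n$. Both dominate the log-concave function $\underline\phi=\inf_{|a|\le B}\phi(\cdot-a)$. Define

$$
\chi^2=\int(\rho_n-\rho)^2/\underline\phi.
$$

Since $\sup_{|a|\le B}\int\phi(\cdot-a)^2/\underline\phi<\infty$, we have $\mathbb E\chi^2\le C/n$.

**Step 1: two duality gaps.** Choose $L\asymp\sqrt{\log n}$, with $L\ge2$, such that $\Pr(|a+\varepsilon|>L-1)\le n^{-2}$ for $|a|\le B$. Let $\mathcal B$ be the closed ball of radius $L$. Put

$$
\psi(u)=\max_{z\in\mathcal B}\{z\cdot u-v(z)\},\qquad
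\tilde\psi(u)=\max_{z\in\mathcal B}\{z\cdot u-\tilde v(z)\},
$$

and

$$
\Delta=\tilde v-v,\qquad\Theta=\psi-\tilde\psi,\qquad F=\Theta\circ\nabla v.
$$

Where a potential is not differentiable, we use a measurable choice of subgradient. We have $|\Delta|\le2L$ on $\mathcal B$, and so $|\Theta|\le2L$ everywhere. On $\mathcal B$, define

$$
\begin{aligned}
G_1&=\Theta(\nabla\tilde v)-\Delta=v+\psi(\nabla\tilde v)-z\cdot\nabla\tilde v\ \ge0,\\
G_2&=\Delta-F=\tilde v+\tilde\psi(\nabla v)-z\cdot\nabla v\ \ge0.
\end{aligned}
$$

Let $\Gamma_1=\int_{\mathcal B}G_1\rho_n$ and $\Gamma_2=\int_{\mathcal B}G_2\rho$. Both are finite.

For $|z|\le L-1$ and $s\le1$, inequality (A.1) at $u=\nabla\tilde v(z)$ holds with $G_1$ in place of $G$. The argument for (A.2) therefore gives

$$
\zeta^2\le C(\Gamma_1+n^{-2}). \tag{C.1}
$$

The map $\nabla\tilde v$ sends $\rho_n$ to $\hat\nu$, and $\nabla v$ sends $\rho$ to $\nu$. Hence

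$$
\Gamma_1+\Gamma_2\le\int\Theta\,d(\hat\nu-\nu)+\int_{\mathcal B}\Delta\,(\rho-\rho_n)+CLn^{-2}. \tag{C.2}
$$

We will bound each integral by $\Gamma_2/2$ plus a small remainder.

**Step 2: a local variance inequality.** The following lemma adapts the Prékopa–Leindler argument of Bobkov and Ledoux (2000). It is a local, truncated relative of the variance inequality of Delalande and Mérigot (2023).

**Lemma C.1.** *Let $\mathcal C\subseteq\mathcal B$ be convex with positive volume, let $\lambda>0$ be log-concave, and let $\tau>0$. Suppose $0\le v-b\le\tau$ on $\mathcal C$ for an affine function $b$. Then there is $t_{\mathcal C}\in[-2L,2L]$ such that*

$$
\int_{\mathcal C}\Big[\min\{(\Delta-t_{\mathcal C})^2,\tau^2\}+\min\{(F-t_{\mathcal C})^2,\tau^2\}\Big]\lambda\le33\,\tau\int_{\mathcal C}G_2\lambda.
$$

*Proof.* Let $\mu$ be the probability measure on $\mathcal C$ with density proportional to $\lambda\exp\{-(v-b)/\tau\}$. Set

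$$
t_{\mathcal C}=-\tau\log\int\exp(-\Delta/\tau)\,d\mu.
$$

Let $z=(1-s)z_0+sz_1$, with $z_0,z_1\in\mathcal C$ and $0<s<1$, and let $u=\nabla v(z)$. Then

$$
(1-s)v(z_0)+s\tilde v(z_1)\ge z\cdot u-(1-s)\psi(u)-s\tilde\psi(u)=v(z)+sF(z).
$$

The Prékopa–Leindler inequality states that, for nonnegative measurable functions, $h((1-s)z_0+sz_1)\ge h_0(z_0)^{1-s}h_1(z_1)^s$ implies $\int h\ge(\int h_0)^{1-s}(\int h_1)^s$. Take $h_0$ to be the density of $\mu$, $h_1=h_0\exp(-\Delta/\tau)$ and $h=h_0\exp(-sF/\tau)$. We obtain

$$
\int\exp(-sF/\tau)\,d\mu\ge\exp(-st_{\mathcal C}/\tau).
$$

Letting $s\downarrow0$ gives $\int F\,d\mu\le t_{\mathcal C}$.

Put $N=(\Delta-t_{\mathcal C})/\tau$, so that $\int\exp(-N)\,d\mu=1$. Since $\exp(-t)-1+t\ge\min(t^2,1)/3$ for all real $t$,

$$
\frac13\int\min(N^2,1)\,d\mu\le\int N\,d\mu\le\frac1\tau\int G_2\,d\mu.
$$

Because $F=\Delta-G_2$, we also have

$$
\min\{(F-t_{\mathcal C})^2,\tau^2\}\le2\min\{(\Delta-t_{\mathcal C})^2,\tau^2\}+2\tau G_2.
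$$

This proves the claim under $\mu$ with constant 11. The weight $\exp\{-(v-b)/\tau\}$ lies in $[1/3,1]$, which gives the stated constant. ∎

Apply the lemma with $\mathcal C=\mathcal B$, $b=-L$ and $\tau=4L$, so that the truncation has no effect. With $\lambda=\underline\phi$ we obtain $t_0\in[-2L,2L]$ such that

$$
\int_{\mathcal B}\{(\Delta-t_0)^2+(F-t_0)^2\}\underline\phi\le CL\int_{\mathcal B}G_2\underline\phi.
$$

The Cauchy–Schwarz inequality then gives

$$
\int_{\mathcal B}\Delta\,(\rho-\rho_n)\le C\chi\sqrt{L\Gamma_2}+CLn^{-2}\le\tfrac12\Gamma_2+CL(\chi^2+n^{-2}). \tag{C.3}
$$

Next take $\lambda=\phi(\cdot-a)$ with $|a|\le B$, and call the resulting constant $t_a$. Integrate the inequality $(t_a-t_0)^2\le2(F-t_a)^2+2(F-t_0)^2$ against $\underline\phi$ over $\mathcal B$. This gives $(t_a-t_0)^2\le CL\int_{\mathcal B}G_2\,\phi(\cdot-a)$. We may therefore replace $t_a$ by $t_0$ and average over $a=f(X)$, to get

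$$
\int_{\mathcal B}(F-t_0)^2\rho\le CL\Gamma_2. \tag{C.4}
$$

**Step 3: a small convex partition.** We claim that, for $0<\tau\le4L$, the ball $\mathcal B$ has a deterministic partition, up to null sets, into at most

$$
CL^{k+d}\tau^{-d/2} \tag{C.5}
$$

convex cells with the following property. Each cell lies in a unit cube, and on it $0\le v-b\le\tau$ for some affine $b$. The construction is in the spirit of the polytope approximation of Dudley (1974).

Let $\mathcal Z$ be the set of full measure on which $v$ is differentiable and $\nabla v(z)=S(y(z))$ for some $y(z)\in\mathcal Y$. Choose $\Lambda=CL$ so that $y\mapsto z\cdot S(y)+\Lambda|y|^2/2$ is convex for every $z\in\mathcal B$. With $S'$ the Jacobian of $S$, define

$$
\pi(z)=S'(y(z))^\top z+\Lambda y(z)\in\mathbb R^d.
$$

Take $z,z'\in\mathcal Z\cap\mathcal B$, with corresponding values $y,y'$ and $\pi,\pi'$. Adding the tangent inequalities of the two convex functions gives

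$$
D(z,z')+D(z',z)=(z-z')\cdot\{S(y)-S(y')\}\le(\pi-\pi')\cdot(y-y')\le\tfrac14|(\pi+y)-(\pi'+y')|^2.
$$

The vector $\pi+y$ lies in a ball of radius $CL$ in $\mathbb R^d$. Cover this ball by $CL^d\tau^{-d/2}$ sets of diameter at most $2\sqrt\tau$. For each set that is hit, select one preimage $z'$ and take the tangent plane of $v$ at $z'$.

The maximum of these planes is within $\tau$ of $v$ on $\mathcal Z\cap\mathcal B$, and on all of $\mathcal B$ by continuity. The regions where the distinct planes are maximal are convex. Intersecting them with unit cubes proves the claim.

The function $\log(\rho/\phi)$ is $B$-Lipschitz, so $\rho/\phi$ varies by a bounded factor on each cell. Apply Lemma C.1 with $\lambda=\phi$ and sum over the cells:

$$
\sum_{\mathcal C}\int_{\mathcal C}\min\{(F-t_{\mathcal C})^2,\tau^2\}\rho\le C\tau\Gamma_2. \tag{C.6}
$$

**Step 4: approximation in two norms.** Let $\tau_*=n^{-2/\max(d,2)}$ and $\tau_j=4L2^{-j}$. Let $j_*$ be the first index with $\tau_j\le\tau_*$. Then $j_*\le CL^2$, and $\tau_j\ge1/(2n)$ for $j\le j_*$.

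We construct deterministic finite classes $\mathcal H_j$, for $0\le j\le j_*$, with

$$
\log|\mathcal H_j|\le H_j:=CL^{k+d+2}\tau_j^{-d/2}.
$$

For every sample, they will contain functions $h_j$ such that

$$
\sup_{\mathcal Z}|F-h_j|\le2\tau_j,\qquad\int(F-h_j)^2\rho\le C\tau_j(\Gamma_2+1/n). \tag{C.7}
$$

Let $h_0$ be the constant $t_0$, rounded toward zero to a multiple of $1/n$. It satisfies (C.7) by (C.4).

For $j\ge1$, use the partition at scale $\tau_j$. Let $s_j$ equal the rounded value of $t_{\mathcal C}$ on each cell, and zero outside $\mathcal B$. By (C.5), the logarithm of the number of possible $s_j$ is $O(L^{k+d+2}\tau_j^{-d/2})$. By (C.6),

$$
\int\min\{(F-s_j)^2,\tau_j^2\}\rho\le C\tau_j\Gamma_2+(2+\tau_j^2)n^{-2}\le C\tau_j(\Gamma_2+1/n).
$$

The function $y\mapsto\tilde\psi(S(y))+\Lambda|y|^2/2$ is convex on $\mathcal Y$, with supremum norm and Lipschitz constant at most $CL$. By Bronshtein (1976), the class of such functions has metric entropy at most $C(L/\tau)^{d/2}$ in the supremum norm. Since $\psi$ is deterministic, there is a deterministic class of this log-cardinality that contains an $F_j$ with $\sup_{\mathcal Z}|F-F_j|\le\tau_j$.

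Let $h_j$ be the pointwise projection of $s_j$ onto $[F_j-\tau_j,F_j+\tau_j]$. This interval contains $F$, so

$$
|F-h_j|\le\min(|F-s_j|,2\tau_j)\qquad\text{on }\mathcal Z.
$$

This proves (C.7). Let $\mathcal H_j$ consist of all functions that can arise from a pair $(s_j,F_j)$.

**Step 5: chaining.** On an enlarged probability space, draw each $Z_i$ independently from the conditional law of $Z\sim\rho$ given $\nabla v(Z)=U_i$. The $Z_i$ are independent with density $\rho$. If $\hat\rho$ is their empirical law, then $\int\Theta\,d(\hat\nu-\nu)=(\hat\rho-\rho)F$.

Note that $H_j\ge c\log n$. By Bernstein's inequality and a union bound, the following holds with probability at least $1-1/n$. For all $1\le j\le j_*$, and all $h\in\mathcal H_j$ and $h'\in\mathcal H_{j-1}$ with $\sup_{\mathcal Z}|h-h'|\le6\tau_j$,

$$
(\hat\rho-\rho)(h-h')\le C\|h-h'\|_{L^2(\rho)}\sqrt{H_j/n}+C\tau_jH_j/n.
$$

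For $d\ge2$ we have $\tau_j^{1-d/2}\le Cn\tau_*$. For $d=1$ we have $\tau_j^{1/2}\le2\sqrt L$ and $n\tau_*=1$. In both cases,

$$
\tau_jH_j/n\le\beta_n:=CL^{k+d+3}\tau_*.
$$

Since $h_0$ is constant, telescoping and (C.7) give

$$
(\hat\rho-\rho)F\le4\tau_*+Cj_*\Big\{\sqrt{\beta_n(\Gamma_2+1/n)}+\beta_n\Big\}\le\tfrac12\Gamma_2+CL^{k+d+7}\tau_*.
$$

Insert this and (C.3) into (C.2), and cancel $\Gamma_2$. By (C.1),

$$
\zeta^2\le CL^{k+d+7}\tau_*+CL\chi^2
$$

with probability at least $1-1/n$. On the remaining event, $\zeta\le2$. Taking expectations and using $d\le k$ completes the proof. ∎

### D. Proof of Theorem 1

Write $f=f^*$, choosing versions with $|f|\le B$ and $m=\nabla\bar v\circ f$ everywhere. Keep $v,\tilde v,\zeta,\chi$ and $\underline\phi$ as in Section C. Define

$$
\xi^2=\iint\frac{\big\{(P_n-P)[\phi(z-f)\phi(z'-f)]\big\}^2}{\underline\phi(z)\,\underline\phi(z')}\,dz\,dz',\qquad
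T_n=\zeta+\chi+\xi+|P_nf|.
$$

As for $\chi$, we have $\mathbb E\xi^2\le C/n$. Also $\mathbb E|P_nf|^2\le B^2/n$. Theorem 2 therefore gives $\mathbb ET_n^2\le Cr_n^2$.

The rest of the argument is deterministic. Put $\delta=\|\hat m-m\|_n+T_n$. Since $\mathcal D\le2$, we may assume that $R\delta$ is smaller than a suitable constant.

**At the design points.** Two laws on the unit ball have covariance matrices that differ in operator norm by at most four times their $W_1$ distance. Since $W_1(\hat\nu,\nu)\le\zeta+\chi$, we obtain $\operatorname{Cov}(\hat\nu)\succeq\sigma^2I/2$.

Let $\tilde m=\nabla J_n(f)$ and $w=\hat f-f$. Then $\|\tilde m-m\|_n\le\zeta$. The function $f$ is feasible in (6), so $\langle\nabla V(\hat f),w\rangle_n\le0$. Rearranging,

$$
\langle\nabla J_n(\hat f)-\tilde m,w\rangle_n+|P_nw|^2\le\langle\hat m-\tilde m-P_nf,w\rangle_n\le\delta\|w\|_n.
$$

Let $e_1(x)=\mathbb E_\varepsilon|\nabla\hat v(\hat f(x)+\varepsilon)-\nabla\tilde v(f(x)+\varepsilon)|$. By (A.4) under $(P_n,\hat\nu)$, the left side is at least $c\|w\|_n^2/R+c\|e_1\|_n^2$. Thus

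$$
\|w\|_n+\|e_1\|_n+|P_n\hat f|\le CR\delta. \tag{D.1}
$$

Now set

$$
e(x)=\int|\nabla\hat v-\nabla v|(z)\,\phi(z-f(x))\,dz.
$$

The triangle inequality and Lemma A.1 give $\|e\|_n\le k\|w\|_n+\|e_1\|_n+\zeta\le CR\delta$.

**From the design to the population.** Write $e^2$ as a double integral and apply the Cauchy–Schwarz inequality:

$$
\|e\|^2-\|e\|_n^2\le\xi\int|\nabla\hat v-\nabla v|^2\underline\phi\le2\xi\|e\|_n.
$$

Hence $\|e\|\le\|e\|_n+\xi\le CR\delta$. In particular, $\nabla\hat v(f(X)+\varepsilon)$ has covariance at least $\sigma^2I/2$ under $P$. By Lemma A.2, $\nabla^2\bar{\hat v}\succeq cI$ on the ball of radius $B+1$.

**At an arbitrary covariate value.** Use this curvature bound and the first-order condition for (7), tested at the feasible point $f(x)$. Suppressing the argument $x$,

$$
c|w|\min(|w|,1)\le\{\nabla\bar{\hat v}(\hat f)-\nabla\bar{\hat v}(f)\}\cdot w\le\big(|\hat m-m|+e+|P_n\hat f|\big)|w|.
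$$

By Lemma A.1,

$$
W_1(\hat Q(x),Q^*(x))\le e(x)+\min\{k|w(x)|,2\}\le C\big\{|\hat m(x)-m(x)|+e(x)+|P_n\hat f|\big\}.
$$

Take the $L^2(P)$ norm and use (D.1) and the bound on $\|e\|$. ∎

### E. Proofs of Corollary 1 and Proposition 2

**Proof of Corollary 1.** The regression bound follows standard arguments (Bhattacharya et al., 2019; Ročková and Saha, 2019), which we spell out for our prior.

Choose $j$ with $2^j\asymp(n/\log n)^{1/(2\alpha+q)}$, and let $K=2^{jq}$. For each coordinate, require one tree to split the active covariates into $K$ equal dyadic cubes, and the other trees to have no splits. Each required split has prior probability at least $n^{-C}$, and each required terminal node at least $1-a_0$.

Require the leaf values of the first tree to be within $\epsilon_n$ of the values of $m$ at the cube centers, and all other leaf values to be within $\epsilon_n$ of zero. Given a leaf variance in a fixed compact subset of $(0,\infty)$, each requirement has probability at least $c\epsilon_n$. Since $K\log n\asymp n\epsilon_n^2$, the set $\mathcal A=\{\|m'-m\|_\infty\le C\epsilon_n\}$ satisfies

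$$
\Pi(\mathcal A)\ge\exp(-Cn\epsilon_n^2).
$$

Write $h=m'-m$. Define the working log-likelihood ratio and a loss by

$$
\Lambda_n(m')=\frac12\sum_i\{U_i-m(X_i)\}\cdot h(X_i)-\frac n4\|h\|_n^2,\qquad
\mathcal R(m')=\frac n{16}\|h\|_n^2+\frac n{20}\big\|\min(|h|,2)\big\|^2.
$$

Hoeffding's lemma gives $\mathbb E(\exp\Lambda_n\mid X_{1:n})\le\exp(-n\|h\|_n^2/8)$. Also $\exp(-t^2/16)\le1-\min(t,2)^2/20$ for $t\ge0$. Therefore $\mathbb E\exp(\Lambda_n+\mathcal R)\le1$. By Jensen's inequality,

$$
\int\mathcal R\,d\Pi_n\le\log\int\exp(\Lambda_n+\mathcal R)\,d\Pi-\log\Pi(\mathcal A)-\int\Lambda_n\,d\Pi(\cdot\mid\mathcal A).
$$

The expectation of the right side is at most $Cn\epsilon_n^2$. The projection in Algorithm 1 ensures that $|\hat m-m|\le\min(|h|,2)$. Theorem 1 now gives the first claim. The claims for the posterior predictive distribution follow from convexity of $W_1$ and linearity of (8). ∎

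**Proof of Proposition 2.** We use Fano's method with the Varshamov–Gilbert bound (Tsybakov, 2009, Theorem 2.5 and Lemma 2.9), in the following form. Suppose that models indexed by $\varsigma\in\{\pm1\}^K$, with $K\ge8$, have sample KL divergences at most $c_0K$, for a small absolute constant $c_0$. Suppose also that they are $t$-separated whenever their indices differ in at least $K/8$ places. Then the minimax risk is at least $ct$.

Below, $b$ is a nonzero Lipschitz function supported in a cube and odd about its center, with $|b|\le1$. The $b_i$ are copies of $b$, with the same height, on a grid of cubes of side $s$.

*The regression term.* Fix $\nu$ to be the image under $S$ of the uniform law on $\mathcal Y$. Use a grid in $[0,1]^q$ with $s\asymp n^{-1/(2\alpha+q)}$. For a unit vector $\omega$ and a small $c'$, set

$$
f_\varsigma=c's^\alpha\sum_i\varsigma_ib_i\,\omega.
$$

Because $b$ is odd, $f_\varsigma(X)$ has mean zero and a law that does not depend on $\varsigma$. All these models therefore share one potential. By (3), they belong to the stated class.

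By data processing, their sample KL divergences are at most $\frac n2\|f_\varsigma-f_{\varsigma'}\|^2\le c_0K$. By Lemma A.2,

$$
\mathcal D(Q_\varsigma,Q_{\varsigma'})\ge\|m_\varsigma-m_{\varsigma'}\|\ge c\|f_\varsigma-f_{\varsigma'}\|.
$$

This is at least $cs^\alpha$ for separated indices, which gives the first term.

*The marginal term.* Take $f=0$, and let $Y$ have density $1+\frac12\sum_i\varsigma_ib_i$ with respect to the uniform law on $\mathcal Y$. The covariance of $S(Y)$ is at least half its value under the uniform law, so (10) holds for small $\sigma$.

The sample KL divergences are at most $Cn$. This is at most $c_0K$ when $s$ is a small multiple of $n^{-1/d}$. The function $s\sum_i(\varsigma_i-\varsigma_i')b_i$ is $C$-Lipschitz, and testing against it gives $W_1\ge cs$ for separated indices. The risk is thus at least $cn^{-1/d}$. For $d=1$, the term $n^{-1/2}$ is already dominated by the regression term. ∎

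## References

Backhoff-Veraguas, J., Beiglböck, M., Huesmann, M. and Källblad, S. (2020). Martingale Benamou–Brenier: a probabilistic perspective. *Annals of Probability* 48.

Backhoff-Veraguas, J., Beiglböck, M., Schachermayer, W. and Tschiderer, B. (2023). Existence of Bass martingales and the martingale Benamou–Brenier problem in $\mathbb R^d$. arXiv:2306.11019.

Backhoff-Veraguas, J., Pammer, G. and Schachermayer, W. (2024). The gradient flow of the Bass functional in martingale optimal transport. arXiv:2407.18781.

Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Annals of Statistics* 47.

Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis* 10.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics* 44.

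Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal* 17.

Carlier, G., Chernozhukov, V. and Galichon, A. (2016). Vector quantile regression: an optimal transport approach. *Annals of Statistics* 44.

Cazelles, E., Pauwels, E. and Portales, L. (2026). Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366.

Chipman, H. A., George, E. I. and McCulloch, R. E. (2010). BART: Bayesian additive regression trees. *Annals of Applied Statistics* 4.

Delalande, A. and Mérigot, Q. (2023). Quantitative stability of optimal transport maps under variations of the target measure. *Duke Mathematical Journal* 172.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10.

Ercan, E. (2026). Vector balancing in convex order. arXiv:2609.38228.

Gneiting, T., Balabdaoui, F. and Raftery, A. E. (2007). Probabilistic forecasts, calibration and sharpness. *Journal of the Royal Statistical Society B* 69.

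Hundrieser, S., Staudt, T. and Munk, A. (2024). Empirical optimal transport between different measures adapts to lower complexity. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 60.

Klein, N., Nott, D. J. and Smith, M. S. (2021). Marginally calibrated deep distributional regression. *Journal of Computational and Graphical Statistics* 30.

Klein, N. and Smith, M. S. (2019). Implicit copulas from Bayesian regularized regression smoothers. *Bayesian Analysis* 14.

Kowal, D. R. and Wu, B. (2025). Monte Carlo inference for semiparametric Bayesian regression. *Journal of the American Statistical Association* 120.

Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. *Annals of Statistics* 52.

Newman, D. J. and Shapiro, H. S. (1964). Jackson's theorem in higher dimensions. In *On Approximation Theory*. Birkhäuser.

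Ročková, V. and Saha, E. (2019). On theory for BART. *Proceedings of AISTATS*.

Smith, M. S. and Klein, N. (2021). Bayesian inference for regression copulas. *Journal of Business & Economic Statistics* 39.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wenkel, J. M., Smith, M. S. and Klein, N. (2026). Bayesian additive regression tree copula processes for scalable distributional prediction. arXiv:2601.04913.
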